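# The Effect of Component Count on Learning Mixtures of Multinomial Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of multinomial logits are the standard model of choice in a heterogeneous population, but it has been open whether they can be learned at a cost polynomial in the number of components. We answer this question for a learner that offers slates of its choosing and observes one choice per query. Let $n$ be the number of items, $k$ the number of components and $\epsilon$ the accuracy. If the learner must be accurate on every slate, the answer is no: when $n$, $k$ and $1/\epsilon$ are polynomially related, the optimal number of adaptive queries is $n^{\Theta(\log n)}$. If it must be accurate on most slates from an arbitrary unknown distribution, the answer is yes. We give an algorithm whose running time is polynomial in all parameters, with no assumption on the item weights, the mixing weights or the separation of the components. Finally, polynomially many queries suffice for every slate if a query may list an item twice, or if the components are deterministic rankings.

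## 1 Introduction

A multinomial logit (MNL) assigns a positive weight to each item and chooses from an offered slate with probability proportional to weight. Mixtures of MNLs describe populations with several types of user, and they can approximate any random utility model (McFadden & Train, 2000). They are used in demand estimation, recommendation and preference modeling. In these applications, a fitted model has to predict choices on slates that were never offered.

The theory of this task covers very few components. A single MNL can be learned on all slates from $\Theta(n\log n/\epsilon^2)$ queries (Chierichetti et al., 2026). Chierichetti, Kumar & Tomkins (2018a) learned uniform mixtures of two MNLs and left larger mixtures open. Tang (2020) treated two components with unequal mixing weights under further assumptions. The flexibility of the model comes from letting $k$ grow, so the main question is whether the cost of learning is polynomial in $k$ as well as in $n$ and $1/\epsilon$.

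We show that the answer depends on which slates must be predicted. A mixture can hide a set of logarithmically many items, in the sense that it agrees exactly with a fixed reference mixture on every slate missing one of them. Small slates rarely contain the hidden set, and large slates dilute its effect, so the set is expensive to find. On the other hand, the choice probabilities form matrices of approximate rank nearly linear in $k$. A learner that investigates the slates it encounters can therefore be wrong only a polynomial number of times.

**Contributions.** We prove three results.

First, learning on all slates requires $N^{\Omega(\log N)}$ adaptive queries, where $N=\min\{n,k,1/\epsilon\}$. The bound is unconditional and allows slates of any size. Its exponent has the right order when the three parameters are polynomially related.

Second, every mixture can be learned in fully polynomial time under every distribution of slates. To our knowledge, this is the first guarantee for unrestricted MNL mixtures that is polynomial in $k$.

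Third, the cost of learning all slates drops to polynomially many queries if an item may be listed twice. The same holds with ordinary slates for mixtures of $k$ rankings.

## 2 Related Work

The closest results are those of Chierichetti, Kumar & Tomkins (2018a) and Tang (2020) for $k=2$. The former assumes exact choice probabilities. The latter assumes a known mixing weight, comparable item weights and an identifiability condition. Oh & Shah (2014) handle more components under incoherence conditions, with several comparisons from each user. Identifiability of related mixtures is studied by Zhao, Piech & Xia (2016) and Zhang et al. (2022). Our algorithms do not need identifiability.

We use the all-slates criterion of Chierichetti et al. (2026). Their near-linear lower bound is the strongest we know of for adaptive queries to MNL mixtures with unrestricted slates. For general random utility models, slates of size $\Theta(\sqrt n)$ are necessary and sufficient (Chierichetti et al., 2024).

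Mixtures of few rankings (Farias, Jagabathula & Shah, 2013) can be learned from $O(nk)$ exact queries (Chierichetti, Kumar & Tomkins, 2018b). With sampled choices, Susan et al. (2022) obtain polynomial time when the frequent rankings are random. For the closely related class of coverage functions, distribution-free learning without queries is at least as hard as learning disjoint DNF formulas (Feldman & Kothari, 2014).

Several of our tools have precedents.

- Planting a parity is a standard source of hardness for mixtures (see Chen & Moitra, 2019). Encoding measures with vanishing projections as polynomials comes from discrete tomography (Hajdu & Tijdeman, 2001). The new step is to realize a planted parity in an MNL mixture of polynomial size.
- Learning from tables of prefixes and suffixes goes back to multiplicity automata (Beimel et al., 2000). Robust versions for language models are due to Liu & Moitra (2025) and Golowich, Liu & Shetty (2025). Like the latter, we predict with one linear program that spans all positions.
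- Lemma 5 is the pigeonhole argument behind Siegel's lemma. Yu et al. (2025) use the same cancellation of shared terms for softmax attention.
- Lemma 8 is the usual information-gain bound (Srinivas et al., 2010; Vakili, Khezeli & Picheny, 2021).

## 3 Preliminaries

**Items and slates.** The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. A slate is a nonempty subset $S\subseteq[n]$. For a vector $a$, write $a(S)=\sum_{j\in S}a_j$.

**Model class.** A mixture $M\in\mathcal M(n,k)$ consists of mixing weights $w_1,\dots,w_k\ge0$ that sum to one, and vectors $a^1,\dots,a^k\in(0,\infty)^n$. It chooses $i\in S$ with probability
$$
M_S(i)=\sum_{r=1}^k w_r\,\frac{a^r_i}{a^r(S)} .
$$
In a *mixture of $k$ rankings*, component $r$ instead chooses the first item of $S$ in a fixed ordering of $[n]$.

**Queries.** A query names a slate $S$ and returns one independent draw from $M_S$. Queries may be adaptive. A *doubled query* may list each item up to twice, and both copies carry the item's weight in every component.

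**Learning problem.** The learner knows $n$, $k$ and the accuracy parameters $\epsilon,\eta\in(0,1)$. It outputs a predictor $S\mapsto\hat M_S\in\mathbb R^S$, which makes no further queries.

**Definition 1.** An algorithm *$\epsilon$-learns on all slates* if, for every $M$ in the class, with probability at least $2/3$,
$$
\max_S\|\hat M_S-M_S\|_1\le\epsilon .
$$
It *$(\epsilon,\eta)$-learns under every distribution* if the following holds for every $M$ and every distribution $\mathcal D$ on slates. Given queries and independent draws from $\mathcal D$, with probability at least $2/3$,
$$
\Pr_{S\sim\mathcal D}\big[\|\hat M_S-M_S\|_1>\epsilon\big]\le\eta .
$$

## 4 Invisible Perturbations

**A first attempt.** Give every item weight $3$, and fix a set $L$ of $m$ items. For each $A\subseteq L$, take the MNL that raises the weights in $A$ to $5$, and give it the sign $(-1)^{m-|A|}$. This signed combination has no effect on a slate that misses an item of $L$, because its terms cancel in pairs.

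We would like to add a small multiple of it to a reference mixture that does not depend on $L$. The reference mixture must then contain every negative term, for every $L$. That takes about as many components as there are sets $L$, so it proves nothing. We will move the negative terms onto a small fixed family without changing any choice probability.

**Polynomial formulation.** A vector $y\in\mathbb Z^n$ with all entries at least $-2$ represents the MNL with weights $3+y_j$. A signed combination of these MNLs is written as a Laurent polynomial $\sigma=\sum_y\sigma_yz^y$, where $z^y=\prod_jz_j^{y_j}$. Its effect on a slate is
$$
\sigma_S(i)=\sum_y\sigma_y\,\frac{3+y_i}{3|S|+y(S)},\qquad i\in S. \tag{1}
$$
We call $\sigma$ *invisible* if $\sigma_S=0$ for every slate, and we write $\|\sigma\|=\sum_y|\sigma_y|$. The combination above is
$$
\rho^L=\prod_{j\in L}(z_j^2-1).
$$

Our construction uses the identity
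$$
(t-1)(t-1)(t^{-2}-1)=-(t^{-1}-1)(t^{-1}-1)(t^2-1). \tag{2}
$$
It says that the deviations $(1,1,-2)$ and $(-1,-1,2)$ have opposite three-way interactions. Either sign can therefore be produced with positive mass. We use this to add invisible polynomials to $\rho^L$ until each negative term changes at most three item weights. There are only polynomially many such terms.

**Theorem 1 (Hidden sets).** *Let $4\le m<n_0\le n$ and $K=2^{21m}n_0^3$. There are a mixture $M^0$ and mixtures $M^L$, one for each $m$-element set $L\subseteq[n_0]$, with the following properties. Each has at most $K$ components, all item weights lie in $\{1,\dots,2m+3\}$, and:*

*(i) $M^L_S=M^0_S$ whenever $L\not\subseteq S$;*

*(ii) $\|M^L_S-M^0_S\|_1>2/K$ whenever $L\subseteq S$ and $|S|=m+1$;*

*(iii) $\|M^L_S-M^0_S\|_1\le m!/|S|^m$ for every slate $S$.*

The proof is in Appendix A.1.

## 5 Query Complexity of Mixtures of Multinomial Logits

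Theorem 1 supplies the hard instances for our main result, which also shows when their hardness can be avoided.

**Theorem 2 (Cost of learning a mixture).**

**(1) Lower bound for all slates.** *There are absolute constants $c,N_0>0$ with the following property. If $N=\min\{n,k,1/\epsilon\}\ge N_0$, then every algorithm that $\epsilon$-learns $\mathcal M(n,k)$ on all slates needs at least $N^{c\log N}$ queries.*

**(2) Polynomial time under every distribution.** *The class $\mathcal M(n,k)$ can be $(\epsilon,\eta)$-learned under every distribution in time $\mathrm{poly}(n,k,1/\epsilon,1/\eta)$. The predictor also runs in polynomial time.*

**(3) Upper bounds for all slates.** *The following numbers of queries suffice to $\epsilon$-learn on all slates:*

- *(a) $\mathrm{poly}(n,k,1/\epsilon)$ doubled queries, for $\mathcal M(n,k)$;*
- *(b) $\mathrm{poly}(n,k,1/\epsilon)$ ordinary queries, for mixtures of $k$ rankings;*
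- *(c) $\mathrm{poly}(k)\,n^{O(\log(n/\epsilon))}$ ordinary queries, for $\mathcal M(n,k)$.*

*Remark.* By (1) and (3c), the optimal number of ordinary queries is $n^{\Theta(\log n)}$ whenever $k$ and $1/\epsilon$ are fixed positive powers of $n$.

Part (2) follows from a stronger online guarantee. Suppose that slates arrive in any order, and that the learner predicts each one before making further queries. With probability at least $5/6$, its error exceeds $\epsilon$ in only $O(n^2k\log^3(nk/\epsilon))$ rounds, however long the sequence is.

**Case (1): searching for a hidden set.** A slate of size $s$ contains a random $L$ with probability at most $\binom sm/\binom{n_0}m$. When it does, Theorem 1 bounds the signal by $m!/s^m$. The product is at most $1/\binom{n_0}m$ for every $s$, so no slate size helps.

**Case (2): learning from the slates that occur.** Encode a slate as a binary string and cut it at some position. The probability that a fixed item wins is then a matrix indexed by prefixes and suffixes. It is within $\delta$ of a matrix of rank $O(k\log^2(1/\delta))$, whatever the weights are. The learner stores a prefix or suffix only when it is far from every bounded combination of those already stored. A pigeonhole argument shows that this happens rarely. When nothing needs to be stored, a linear program predicts correctly.

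**Case (3): certifying a prediction.** We represent slates by vectors whose inner products are themselves choice probabilities. The learner can then measure the error of a linear relation between stored slates. A relation with small error stays accurate when further items are added, so predictions can be certified in advance. With doubled queries, or with rankings, the vectors lie close to a space of polynomial dimension. With ordinary queries they also carry the logit noise, and our bound on the dimension is quasi-polynomial.

The proofs are in Appendices A.2–A.4.

## 6 Conclusion

Mixtures of multinomial logits cannot be learned on all slates with a number of queries polynomial in $n$, $k$ and $1/\epsilon$. They can be learned in polynomial time under any distribution of slates. Allowing two copies of an item restores polynomial query complexity on all slates.

**Limitations.** Our predictors are not themselves MNL mixtures, and we do not recover parameters. Theorem 2(3) bounds queries only, since its algorithm searches through all slates. Polynomial running time in (3a) and (3b) remains open. The lower bound needs $\epsilon\to0$, so it does not determine the cost at constant accuracy. We have not optimized the polynomial exponents.

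## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

**Proof sketch.** Lemma 1 gives a sufficient condition for invisibility. Lemma 2 cancels a negative term at the cost of terms with smaller support, and Lemma 3 iterates this step. One reference mixture then absorbs the remaining negative terms for every $L$.

**Lemma 1.** *Let $J\subseteq[n]$ have four elements. Let $G$ be a symmetric Laurent polynomial in $(z_j)_{j\in J}$ with all exponents at least $-2$. Suppose that $G$ vanishes when any variable equals $1$, and that $G(t,t,t,t)=0$. Then $Gz^{y'}$ is invisible for every nonnegative integer vector $y'$ that is zero on $J$.*

*Proof.* Fix $i\in S$. Suppose first that some $j\in J$ lies outside $S$. The fraction in (1) does not depend on $y_j$. Summing the coefficients over $y_j$ amounts to setting $z_j=1$, which gives zero.

Now suppose that $J\subseteq S$. Since $G(t,t,t,t)=0$, we have $\sum_{y(J)=h}G_y=0$ for every integer $h$. By symmetry, for each $j\in J$,
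$$
\sum_{y(J)=h}G_y\,y_j=\frac h4\sum_{y(J)=h}G_y=0 .
$$
On the terms with $y(J)=h$, the denominator in (1) is constant. The numerator is constant if $i\notin J$ and equals $3+y_i$ otherwise. In both cases these terms sum to zero. ∎

Call a vector $y\in\mathbb Z^n$ supported in $L$ *regular* if:

- at most three entries lie outside $\{0,2\}$;
- at most one entry exceeds $2$;
- the negative entries sum to at least $-2$, and the positive entries sum to at most $2m$.

Every exponent vector of $\rho^L$ is regular.

**Lemma 2.** *Let $y$ be regular with at least four nonzero entries. There is an invisible polynomial $\Gamma^y$ with integer coefficients, exponents in $[-2,2m]$ and $\|\Gamma^y\|\le3456$, such that:*

1. *the support of each exponent vector is contained in that of $y$;*
2. *terms with the same support as $y$ have nonnegative coefficients, and $z^y$ has coefficient at least $1$;*
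3. *terms with smaller support have regular exponent vectors.*

*Proof.* Choose a set $J$ of four coordinates in the support of $y$ that includes every coordinate with value outside $\{0,2\}$. The values on $J$ can be listed as $b=(b_1,b_2,b_3,2)$ with $|b_1|,|b_2|\le2$. Let $b_+$ be the sum of the positive entries of $b$.

Write $[x]_t=t^x-1$ and $U=t^{-2}(t-1)^2(t^2-1)$. The two products in (2) are
$$
[1]_t[1]_t[-2]_t=-U,\qquad [-1]_t[-1]_t[2]_t=U .
$$
Define
$$
Q=\frac{[b_1]_t[b_2]_t[b_3]_t[2]_t}{U}
=t^2\cdot\frac{[b_1]_t}{[1]_t}\cdot\frac{[b_2]_t}{[1]_t}\cdot[b_3]_t .
$$
This is a Laurent polynomial with integer coefficients whose absolute values sum to at most $8$, and $Q(1)=0$. The product $[b_1]_t[b_2]_t[b_3]_t[2]_t$ has lowest exponent at least $-2$ and highest exponent $b_+$. The extreme exponents of $U$ are $-2$ and $2$. Hence the exponents of $Q$ lie in $[0,b_+-2]$, and
$$
Q=\sum_{x=1}^{b_+-2}c_x[x]_t,\qquad c_x\in\mathbb Z,\qquad\sum_x|c_x|\le8 .
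$$
Put $b^x=(1,1,-2,x)$ if $c_x\ge0$, and $b^x=(-1,-1,2,x)$ otherwise. Then
$$
\prod_{l=1}^4[b_l]_t+\sum_x|c_x|\prod_{l=1}^4[b^x_l]_t=UQ-U\sum_xc_x[x]_t=0. \tag{3}
$$

Write $J=\{j_1,\dots,j_4\}$. For a quadruple $d$ of nonzero integers, let
$$
\Delta_d=\sum_{\pi}\prod_{l=1}^4\big(z_{j_l}^{d_{\pi(l)}}-1\big),
$$
where $\pi$ ranges over the $24$ permutations of $\{1,2,3,4\}$. Set $G=\Delta_b+\sum_x|c_x|\Delta_{b^x}$. This polynomial is symmetric and vanishes when a variable equals $1$. By (3), it vanishes when all four variables are equal.

Let $y'$ be $y$ with its entries on $J$ set to zero, and put $\Gamma^y=Gz^{y'}$. It is invisible by Lemma 1, and $\|\Gamma^y\|\le9\cdot24\cdot16=3456$.

Property 1 is immediate. A term of $\Delta_d$ that involves all four variables uses none of the summands $-1$, so its coefficient is positive. This gives property 2.

Each of the quadruples $b$ and $b^x$ has at most one entry above $2$, negative sum at least $-2$, and positive sum at most $b_+$. The entries of $y'$ lie in $\{0,2\}$. So every exponent vector of $\Gamma^y$ satisfies the last two conditions of regularity, and in particular has entries in $[-2,2m]$. If one of its coordinates in $J$ is zero, it also satisfies the first condition. This gives property 3. ∎

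**Lemma 3.** *There is a polynomial $\sigma^L$ in $(z_j)_{j\in L}$ with integer coefficients, exponents in $[-2,2m]$ and $\|\sigma^L\|\le2^{13m}$, such that $\sigma^L-\rho^L$ is invisible and every term with a negative coefficient has support of size at most three.*

*Proof.* Start from $\sigma=\rho^L$, which has norm $2^m$. For $r=m,m-1,\dots,4$, replace $\sigma$ by
$$
\sigma+\sum_{y:\ \sigma_y<0,\ |\operatorname{supp}y|=r}|\sigma_y|\,\Gamma^y .
$$
Before step $r$, all negative terms are regular and have support of size at most $r$. By Lemma 2, the same holds afterwards with $r-1$ in place of $r$. Each step multiplies the norm by at most $3457<2^{12}$. ∎

*Proof of Theorem 1.* Let $\mathcal Y$ be the set of integer vectors supported in $[n_0]$ with at most three nonzero entries, all in $[-2,2m]$. Then
$$
|\mathcal Y|\le\big(n_0(2m+3)\big)^3\le2^{3m}n_0^3 .
$$
Let $M^0$ be the uniform mixture over $\mathcal Y$. Put $\gamma=2^{-13m}/|\mathcal Y|$ and $M^L=M^0+\gamma\sigma^L$.

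By Lemma 3, the coefficients of $M^L$ are nonnegative. The coefficients of $\rho^L$ sum to zero. So do those of any invisible polynomial, as one sees by summing (1) over $i$. Thus $M^L$ is a mixture. Since $\sigma^L$ has integer coefficients, $M^L$ has at most $|\mathcal Y|+2^{13m}\le K$ components.

For every slate, $M^L_S-M^0_S=\gamma\rho^L_S$. If some $j\in L$ lies outside $S$, summing over $y_j$ gives $\rho^L_S=0$. This proves (i).

Now let $L\subseteq S$ and $|S|=s$. For $i\in S\setminus L$, the finite-difference formula for a reciprocal gives
$$
\rho^L_S(i)=\sum_{l=0}^m(-1)^{m-l}\binom ml\frac3{3s+2l}
=(-1)^m\frac{3\cdot2^m\,m!}{\prod_{l=0}^m(3s+2l)} .
$$
The entries indexed by $L$ are equal by symmetry, and all entries sum to zero. Therefore
$$
\|\rho^L_S\|_1=\frac{6(s-m)\,2^m\,m!}{\prod_{l=0}^m(3s+2l)} .
$$
This is at most $2\,m!/s^m$, and $\gamma\le1/2$, which proves (iii).

For $s=m+1$, each factor of the denominator is at most $5(m+1)$. Using $(m+1)!\ge((m+1)/e)^{m+1}$ and $m\ge4$, we obtain
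$$
\|\rho^L_S\|_1\ge\frac{6\cdot2^m}{(m+1)(5e)^{m+1}}\ge14^{-m}.
$$
Since $\gamma\ge2^{-16m}n_0^{-3}=32^m/K$, this proves (ii). ∎

### A.2 Proof of Theorem 2(1)

**Proof sketch.** A successful learner distinguishes $M^0$ from every $M^L$. On average over $L$, each query contributes very little to doing so.

*Proof.* Take $n_0=\lfloor N^{1/4}\rfloor$ and $m=\lfloor(\log_2n_0)/21\rfloor$. For large $N$ we have $4\le m<n_0$ and $K\le n_0^4\le N$. The mixtures of Theorem 1 then belong to $\mathcal M(n,k)$, and $\epsilon\le1/K$.

Consider a learner that makes $q$ queries. By (ii), no predictor is $\epsilon$-accurate on all slates for both $M^0$ and $M^L$. So for every $L$, the two output distributions have total variation distance at least $1/3$.

Run the learner on both mixtures with the same internal randomness. While the transcripts agree, couple the next answers optimally. If $S_1,\dots,S_q$ are the slates queried in the run on $M^0$, then
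$$
\frac13\le\Pr[\text{the runs differ}]\le\frac12\sum_{t=1}^q\mathbb E\,\|M^L_{S_t}-M^0_{S_t}\|_1 .
$$
The law of $S_t$ does not depend on $L$. For a fixed slate of size $s$ and a uniformly random $L$, (i) and (iii) give
$$
\mathbb E_L\|M^L_S-M^0_S\|_1\le\frac{\binom sm}{\binom{n_0}m}\cdot\frac{m!}{s^m}\le\binom{n_0}m^{-1}.
$$
Averaging over $L$ yields $q\ge\frac23\binom{n_0}m\ge\frac23(n_0/m)^m=N^{\Omega(\log N)}$. ∎

### A.3 Proof of Theorem 2(2)

**Proof sketch.** We learn the winning probability of each item separately. Lemmas 4–6 bound the number of updates, and Lemma 7 shows that a slate causing no update is predicted correctly.

Fix an item $i$. Put $u^r_j=a^r_j/a^r_i$ for $j\ne i$, and $u^r_i=0$. For $S\subseteq[n]$, define
$$
f(S)=M_{S\cup\{i\}}(i)=\sum_{r=1}^k\frac{w_r}{1+u^r(S)}. \tag{4}
$$
It suffices to predict each of these $n$ functions to within $\epsilon/n$.

We identify a set with its indicator string $x\in\{0,1\}^n$. Its prefixes and suffixes are $x_{\le j}$ and $x_{>j}$, and juxtaposition denotes concatenation. For an integer $B\ge1$, put
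$$
\delta=2^{-B},\qquad R=kB^2,\qquad s=R(B+3),\qquad\theta=3s\delta .
$$
Choose the least $B$ with $13n^2s^2\delta\le\epsilon$. Then $B=O(\log(nk/\epsilon))$.

**Lemma 4.** *For each $j$, the matrix $(f(pq))$, with $p\in\{0,1\}^j$ and $q\in\{0,1\}^{n-j}$, is entrywise within $\delta$ of a matrix of rank at most $R$.*

*Proof.* By (4), it suffices to approximate $1/(1+y+y')$ for $y,y'\ge0$ by a sum of $B^2$ products of a function of $y$ and a function of $y'$.

If $1+y\ge2^B$, use zero. Otherwise $1+y\in[2^b,2^{b+1})$ for some $0\le b<B$. With $c=3\cdot2^{b-1}$,
$$
\frac1{1+y+y'}=\sum_{l\ge0}\frac{(c-1-y)^l}{(c+y')^{l+1}} .
$$
This geometric series has ratio at most $1/3$ in absolute value and sum at most $1$. Keeping $B$ terms leaves an error of at most $3^{-B}$. Multiply by the indicator of the interval and sum over $b$. ∎

**Lemma 5.** *Let $\phi_1,\dots,\phi_s$ be vectors with entries in $[0,1]$, each within $\delta$ in sup norm of a fixed subspace of dimension at most $R$. Then some $\phi_l$ is within $2s\delta$ of a combination of $\phi_1,\dots,\phi_{l-1}$ with coefficients in $\{-1,0,1\}$.*

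*Proof.* Choose approximations $g_l$ in the subspace, so that $\|g_l\|_\infty\le2$. Their $2^s$ subset sums lie in a ball of radius $2s$. By comparing volumes, this ball contains at most $(1+4/\delta)^R<2^s$ points with pairwise distances above $s\delta$.

So two distinct subsets have sums within $s\delta$. Cancel their common indices. The corresponding signed sum of the $\phi_l$ has norm at most $2s\delta$. Solve for the term with the largest remaining index. ∎

**Estimates.** When the algorithm first needs $f(x)$, it estimates it by repeated queries and stores the result $\hat f(x)$. The $l$-th estimate overall uses $O(\delta^{-2}\log(2l))$ queries. By Hoeffding's inequality, its error then exceeds $\delta$ with probability at most $1/(12l^2)$. The event $\mathcal E$ that all estimates are $\delta$-accurate has probability at least $5/6$.

**Tables and tests.** The algorithm keeps lists $P_j\subseteq\{0,1\}^j$ for $0\le j\le n$ and $Q_j\subseteq\{0,1\}^{n-j}$ for $1\le j\le n$. The lists $P_0$ and $Q_n$ contain the empty string, and the others start empty. Put
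$$
P_j^+=P_j\cup P_{j-1}\{0,1\},\qquad Q_j^+=Q_j\cup\{0,1\}Q_{j+1},
$$
with $Q_n^+=Q_n$. The *table* consists of the values $\hat f(pq)$ for $p\in P_j^+$ and $q\in Q_j$. A string $x$ undergoes two kinds of test.

- *Prefix test $j$*, for $1\le j\le n$. Is there $\alpha\in[-1,1]^{P_j}$ such that $\big|\hat f(x_{\le j}q)-\sum_p\alpha_p\hat f(pq)\big|\le\theta$ for all $q\in Q_j^+$?
- *Suffix test $j$*, for $1\le j<n$. Is there $\beta\in[-1,1]^{Q_j}$ such that $\big|\hat f(px_{>j})-\sum_q\beta_q\hat f(pq)\big|\le\theta$ for all $p\in P_j^+$?

If some test fails, the algorithm picks one failed test and *updates*. It appends $x_{\le j}$ to $P_j$, or $x_{>j}$ to $Q_j$, and completes the table. It aborts if a list reaches length $s$.

**Predictor.** Given $x$, set $\alpha^0=1$ and look for $\alpha^j\in[-1,1]^{P_j}$, $1\le j\le n$, such that
$$
\Big|\sum_{p\in P_{j-1}}\alpha^{j-1}_p\hat f(p\,x_j\,q)-\sum_{p\in P_j}\alpha^j_p\hat f(pq)\Big|\le2\theta
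\qquad(1\le j\le n,\ q\in Q_j). \tag{5}
$$
This linear program uses only the table. Solve it with a fixed deterministic solver. Output $\sum_{p\in P_n}\alpha^n_p\hat f(p)$ if it is feasible, and zero otherwise.

**Lemma 6.** *On $\mathcal E$, no list reaches length $s$.*

*Proof.* Suppose that $P_j$ receives $p_1,\dots,p_s$, in this order. By Lemmas 4 and 5, some row $f(p_l\,\cdot)$ is within $2s\delta$ of a $\{-1,0,1\}$-combination of earlier rows, on all suffixes. Replacing $f$ by $\hat f$ adds at most $s\delta$ on the tested suffixes. So $p_l$ would have passed its test, a contradiction. The same argument applied to columns handles $Q_j$. ∎

**Lemma 7.** *On $\mathcal E$, if $x$ passes all tests, then the prediction is within $\epsilon/n$ of $f(x)$.*

*Proof.* Take for $\alpha^j$ the witnesses of the prefix tests. Both sums in (5) are then within $\theta$ of $\hat f(x_{\le j}q)$, so the program is feasible.

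Now take any feasible solution, and put $H_j=\sum_{p\in P_j}\alpha^j_p\hat f(px_{>j})$. Then $H_0=\hat f(x)$, and $H_n$ is the prediction. Constraint (5) gives $|H_{n-1}-H_n|\le2\theta$.

For $1\le j<n$, let $\beta$ witness suffix test $j$. Both $H_{j-1}$ and $H_j$ are combinations of values $\hat f(p'x_{>j})$ with $p'\in P_j^+$. Replacing these values by $\sum_q\beta_q\hat f(p'q)$ changes each of $H_{j-1}$ and $H_j$ by at most $s\theta$. By (5), the resulting quantities differ by at most $2s\theta$. Hence $|H_{j-1}-H_j|\le4s\theta$, and
$$
|H_n-f(x)|\le4ns\theta+\delta\le13ns^2\delta\le\epsilon/n .
$$
∎

*Proof of Theorem 2(2).* Keep one copy of the algorithm for each item. In each round, predict the incoming slate and then run the tests on it in every copy. Round $t$ takes time $\mathrm{poly}(n,k,1/\epsilon,\log t)$.

On $\mathcal E$, Lemma 6 shows that at most $T=2n^2s=O(n^2k\log^3(nk/\epsilon))$ rounds cause an update. By Lemma 7, every other round has $\ell_1$ error at most $\epsilon$. This is the online guarantee.

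Now draw the slates from $\mathcal D$, and stop after $\ell=\lceil\eta^{-1}\ln(6(T+1))\rceil$ consecutive rounds without an update. At most $T+1$ predictors occur, and each is fixed between updates. Suppose that one of them has error above $\epsilon$ with probability more than $\eta$. The probability that it is accurate on the next $\ell$ draws is then at most $1/(6(T+1))$. A union bound over the predictors and the failure of $\mathcal E$ gives failure probability at most $1/3$. There are at most $(T+1)\ell$ rounds. ∎

### A.4 Proof of Theorem 2(3)

**Proof sketch.** Lemma 9 learns all values of $f$ from a Hilbert space representation with observable inner products. Its cost depends on the approximate dimension of the representation, which we bound in each of the three settings.

In this section, $\theta=\epsilon/(9n^2)$, and $R$ and $s$ are new parameters.

**Lemma 8.** *Let $v_1,\dots,v_s$ be vectors of norm at most $1$ in a Hilbert space, each within $\theta/2$ of a fixed subspace of dimension $R$. Suppose that each $v_l$ has distance more than $\theta$ from every combination of its predecessors with coefficients in $[-1,1]$. Then $s=O(R\log(2R/\theta))$.*

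*Proof.* Let $G$ be the Gram matrix of the $v_l$. Then $I+G/\theta^2$ is the Gram matrix of the vectors $(v_l/\theta,e_l)$, where the $e_l$ are orthonormal. The squared distance of the $l$-th of these from the span of its predecessors is
$$
1+\min_\alpha\Big(\theta^{-2}\Big\|v_l-\sum_{h<l}\alpha_hv_h\Big\|^2+\|\alpha\|_2^2\Big)\ge2 .
$$
Thus $\det(I+G/\theta^2)\ge2^s$.

Every eigenvalue of $G$ is at most $s$. By the variational characterization of singular values, the eigenvalues after the largest $R$ sum to at most $s\theta^2/4$. Taking logarithms gives $s\ln2\le R\ln(1+s/\theta^2)+s/4$, which implies the claim. ∎

**Lemma 9.** *Suppose that there are vectors $v(S)$, $S\subseteq[n]$, in a Hilbert space, such that:*

1. *$\|v(\varnothing)\|=1$ and $f(S)=\langle v(\varnothing),v(S)\rangle$;*
2. *$v(S\cup\{j\})=D_jv(S)$ for $j\notin S$, where each $D_j$ is a linear contraction;*
3. *each $\langle v(S),v(S')\rangle$ is the probability of a known outcome of a known query;*
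4. *every $v(S)$ is within $\theta/2$ of a fixed subspace of dimension at most $R$, where $R$ is known.*

*Then $\mathrm{poly}(n,R,1/\theta)$ queries determine all values of $f$ to within $9n\theta$, with probability at least $1-1/(3n)$.*

*Proof.* Let $s$ be an integer exceeding the bound of Lemma 8. Estimate each inner product that is needed to within $\theta^2/(4s^2)$, and assume for now that all estimates are this accurate. For a combination of the $v(S)$ whose coefficients have $\ell_1$ norm at most $2s$, we then know the squared norm to within $\theta^2$. The square root of the positive part of this estimate gives the norm to within $\theta$.

Identify a prefix $p\in\{0,1\}^j$ with a subset of $[j]$. Keep lists $P_j$, where $P_0$ contains the empty string and the others start empty. Store the estimated inner products within each $P_j^+$, and those between $v(\varnothing)$ and the vectors of $P_n$.

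A *certificate* for $x$ consists of $\alpha^0=1$ and vectors $\alpha^j\in[-1,1]^{P_j}$ such that, for each $j\ge1$, the estimated norm of
$$
\sum_{p\in P_{j-1}}\alpha^{j-1}_pv(px_j)-\sum_{p\in P_j}\alpha^j_pv(p) \tag{6}
$$
is at most $7\theta$. Its true norm is then at most $8\theta$. Since the $D_j$ are contractions, induction on $j$ gives
$$
\Big\|v(x_{\le j})-\sum_{p\in P_j}\alpha^j_pv(p)\Big\|\le8j\theta .
$$
Take $j=n$ and pair with $v(\varnothing)$, using the stored estimates. This determines $f(x)$ to within $9n\theta$.

Whether $x$ has a certificate depends only on stored numbers. The algorithm searches all strings, making no queries, for one without a certificate. If there is none, it stops.

Otherwise, let $x$ be such a string. For each $j$, the algorithm estimates the inner products of $v(x_{\le j})$ with itself and with the vectors of $P_j$. It then checks whether some combination of the latter, with coefficients in $[-1,1]$, has estimated distance at most $2\theta$ from $v(x_{\le j})$.

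If all $n$ checks succeeded, the true distances would be at most $3\theta$. The vectors (6) would then have true norm at most $6\theta$, and $x$ would have a certificate. So some check fails, and the algorithm appends that prefix to $P_j$.

An appended vector has true distance more than $\theta$ from every allowed combination of its predecessors. By Lemma 8, the lists stay shorter than $s$. The algorithm therefore stops after at most $ns$ rounds and $\mathrm{poly}(n,s)$ estimates. By Hoeffding's inequality and a union bound, $\mathrm{poly}(n,s,1/\theta)$ queries make all of them accurate with the required probability. ∎

*Proof of Theorem 2(3).* We apply Lemma 9 to the function (4) for each item $i$. The $n$ errors sum to at most $9n^2\theta=\epsilon$.

**(a) Doubled queries.** Draw a component $r$ with probability $w_r$, and draw $\tau\sim\mathrm{Exp}(1)$ independently. In the resulting $L^2$ space, put $v(S)=e^{-\tau u^r(S)}$. The operator $D_j$ is multiplication by $e^{-\tau u^r_j}$, and
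$$
\langle v(S),v(S')\rangle=\sum_r\frac{w_r}{1+u^r(S)+u^r(S')} .
$$
This is the probability that $i$ is chosen in the doubled query that lists $i$, then $S\setminus\{i\}$, then $S'\setminus\{i\}$.

Divide the range of $\tau$ into $J=\lceil4/\theta^2\rceil$ intervals of equal probability. For each $r$, the function $v(S)$ is monotone in $\tau$ with values in $[0,1]$. Its oscillations on the intervals therefore sum to at most $1$. Replacing it by a constant on each interval costs at most $1/J$ in squared norm. So we may take $R=kJ$.

**(b) Rankings.** Work in the $k$-dimensional $L^2$ space of the random component. Let $v(S)$ be the indicator that $i$ precedes every item of $S\setminus\{i\}$. Each $D_j$ is multiplication by an indicator, and $\langle v(S),v(S')\rangle$ is the probability that $i$ is chosen from $S\cup S'\cup\{i\}$. So Lemma 9 applies to $f(S)=M_{S\cup\{i\}}(i)$ with $R=k$.

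**(c) Ordinary queries.** Draw a component $r$, and then independent exponential variables $X_j$ with rates $a^r_j$. The item of $S$ with the smallest $X_j$ has law $M_S$. Put
$$
Z_j=\mathbf 1[X_j<X_i],\qquad v(S)=\prod_{j\in S}(1-Z_j).
$$
Conditions 1–3 hold as in (b). It remains to bound the dimension.

Let $\tau=a^r_iX_i$, which has law $\mathrm{Exp}(1)$ and is independent of $r$. Given $r$ and $\tau$, the $Z_j$ are independent with means $1-e^{-\tau u^r_j}$. Put
$$
\kappa=\theta^2/12,\qquad\Lambda=\ln(1/\kappa),\qquad d=\lceil12\Lambda\rceil,\qquad J=\lceil1/\kappa\rceil .
$$
Divide the range of $\tau$ into $J$ intervals of equal probability.

Fix $S$, and write $\lambda=\tau u^r(S)$ and $W=\sum_{j\in S}Z_j$, so that $v(S)=\mathbf 1[W=0]$. For each $r$, approximate $v(S)$ by $\sum_{l<d}(-1)^l\binom Wl$ on the intervals where $\lambda\le\Lambda$ throughout. Approximate it by zero on the other intervals. The squared error has three parts.

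- On intervals where $\lambda>\Lambda$ throughout, the conditional squared error is $e^{-\lambda}\le\kappa$.
- For each $r$, at most one interval meets both ranges of $\lambda$. These intervals contribute at most $1/J\le\kappa$ in total.
- On the remaining intervals, the Bonferroni inequalities bound the error by $\binom Wd\le2^W\mathbf 1[W\ge d]$. Its square is at most $2^{-d}8^W$, whose conditional mean is at most $2^{-d}e^{7\Lambda}\le\kappa$.

The total is at most $3\kappa=\theta^2/4$. For every $S$, the approximation lies in the span of the functions
$$
\mathbf 1[r=r_0]\;\mathbf 1[\tau\in I]\prod_{j\in A}Z_j ,
$$
where $r_0\in[k]$, $I$ is one of the $J$ intervals, and $|A|<d$. Hence we may take $R=kJ(n+1)^d=k\,n^{O(\log(n/\epsilon))}$, and Lemma 9 gives the stated bound. ∎
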